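\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\SVD}{\operatorname{SVD}^{tt}_{\mathbf r}}
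\newcommand{\Incoh}{\operatorname{Incoh}}
\newcommand{\Spiki}{\operatorname{Spiki}}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Tensor-Train Completion from a Warm Start with Nearly Optimal Sample Size via Preconditioned Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank tensor completion asks for a tensor given a few of its entries. For a $d\times\cdots\times d$ tensor of order $m$, tensor train (TT) rank $r$ and incoherence $\mu$, Bian, Cai, Zhang and Zhang proved that preconditioned Riemannian gradient descent (PRGD) converges linearly from a warm start, with a sample size that exceeds $d^{m/2}$. We show that $O(\mu^2r^2md\log(\mu rmd))$ entries suffice for exact recovery if the first iterations use clipped mini-batch gradients. This bound is free of the condition number. It is optimal up to one logarithm, and up to a constant for each fixed $m\ge3$. The initial point must be independent of the sample and within distance $c\,\underline\sigma/\sqrt m$ of the target, where $\underline\sigma$ is the smallest TT singular value, but it need not be incoherent. No iteration forms a full tensor. We also show that the original algorithm, under its original hypotheses, needs only $O(d\log d)$ entries when the other parameters are fixed.
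\end{abstract}

\noindent\textbf{Key words.} Tensor completion, tensor train decomposition, preconditioned Riemannian gradient descent, sample complexity, local convergence

\smallskip
\noindent\textbf{AMS subject classifications.} 15A69 $\cdot$ 15A83 $\cdot$ 68Q25 $\cdot$ 90C26

\section{Introduction}

Data indexed by several variables, such as hyperspectral images or the Pauli expectations of a quantum state, form tensors that are often too large to be measured in full. Their missing entries can be inferred only if the tensor has some structure. For tensors of high order, a convenient structure is the tensor train (TT) format \cite{Ose}. It describes a $d\times\cdots\times d$ tensor of order $m$ and TT-rank $r$ by at most $mdr^2$ numbers. Given the entries of $\T^*$ on a random sample $\Omega$ of $n$ indices, low TT-rank tensor completion is the problem
\begin{equation}\label{eq:model}
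\min_{\T\in\mathbb R^{d_1\times\cdots\times d_m}}\ \frac12\sum_{\omega\in\Omega}\big(\T(\omega)-\T^*(\omega)\big)^2\quad\text{s.t.}\quad \operatorname{rank}_{tt}(\T)=\mathbf r .
\end{equation}
Nonconvex methods for \eqref{eq:model} first compute a rough estimate and then refine it. There is evidence that polynomial-time completion from scratch needs far more entries than there are parameters \cite{BM}. This paper is about the number of entries needed by the refinement.

The feasible set of \eqref{eq:model} is a manifold \cite{HRS}, so Riemannian gradient descent (RGD) applies \cite{Ste}. Cai, Li and Xia \cite{CLX} proved linear convergence of RGD with entrywise trimming and gave a spectral initialization. Both stages use more than $d^{m/2}$ entries. Bian, Cai, Zhang and Zhang \cite{BCZZ} extended the matrix preconditioner of \cite{BCZ} to tensor trains and obtained preconditioned RGD (PRGD), which is much faster in their experiments. Their main result, \cite[Theorem 4.1]{BCZZ}, states that the squared error contracts by the factor $0.3574$ from an incoherent point within distance $\underline\sigma/(Cm\kappa\sqrt r)$ of $\T^*$. Here $\underline\sigma$ and $\kappa$ are the smallest singular value and the condition number of $\T^*$. The required sample size again exceeds $d^{m/2}$.

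Two kinds of guarantee with fewer entries are known. Budzinskiy and Zamarashkin \cite{BZ} showed that $O(\mu^2r^2m^2d\log d)$ entries suffice for RGD, but only in a ball of radius at most $(n/d^m)\underline\sigma$, which is exponentially small in $m$. Online methods draw new observations at every step, so they reach a prescribed accuracy $\varepsilon$ but do not recover $\T^*$ exactly from a finite sample. They were analyzed by Li, Cai, Chen and Xia \cite{LCCX} for the Tucker format, with a sample size nearly linear in $d$, and recently by Cai, Li, Zhang and Zhang \cite{CLZZ} for the TT format, with a sample size quadratic in $m$. For matrices, nearly optimal guarantees are available even without a warm start \cite{CLY}. For $m\ge3$, these results leave open whether a fixed sample of size close to the number of parameters gives exact recovery from a neighborhood that does not shrink with $d$.

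We prove that it does. Our contributions are the following; see also Table \ref{tab}.
\begin{itemize}
\item \emph{Nearly optimal sample size.} If the first iterations of PRGD use clipped mini-batch gradients, then $O(\mu^2r^2md\log(\mu rmd))$ entries suffice. The squared error contracts by the factor $0.1$ at every iteration, from any initial point that is independent of $\Omega$ and within distance $10^{-5}\underline\sigma/\sqrt m$ of $\T^*$ (Theorem \ref{thm:main}).
\item \emph{The original algorithm.} For PRGD exactly as in \cite{BCZZ}, and for initial points that may depend on $\Omega$, we remove the term $d^{m/2}$ from the sample size (Theorem \ref{thm:plain}).
\item \emph{A lower bound.} However good the warm start, every method needs a constant times $\mu^2r^2d\max\{m,\log(r^2d)\}$ entries (Proposition \ref{prop:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
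\hline
Result & Radius$/\underline\sigma$ & Sample size & Exact recovery\\
\hline
\cite{BCZZ} & $1/(m\kappa\sqrt r)$ & at least $C_m\kappa^4\mu^{m/2}r^{m-1/2}d^{m/2}\log^{m+2}d$ & yes\\
\cite{BZ} & at most $n/d^m$ & $\mu^2r^2m^2d\log d$ & yes\\
\cite{CLZZ} & $1/(m^2r^2)$ & $r^2m^2\log(1/\varepsilon)$ & no\\
Theorem \ref{thm:main} & $1/\sqrt m$ & $\mu^2r^2md\log(\mu rmd)$ & yes\\
\hline
\end{tabular}
\caption{Local guarantees for TT completion, up to constants. The third row is the informal Theorem 1 of \cite{CLZZ}, which displays only the dependence on $m$, $r$ and $\varepsilon$. The last row has failure probability $1/(md)$. With the exponentially small failure probability of \cite{BZ}, its sample size is of the order of the second row.}
\label{tab}
\end{table}

Several ingredients have precedents. Resampling until the iterate enters a small basin was used for matrices in \cite{WCCL}. Shrinking the long rows of a factor is a standard way to enforce incoherence \cite{CW,WCCL}. In a tensor train this would destroy the format, so we shrink rows only inside the gradient and never change the iterate. Our majority test is the confidence boosting of Nemirovski and Yudin \cite{NY,HS}, and we justify reusing the same blocks by a sample compression argument in the spirit of \cite{FW}.

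Section \ref{sec:pre} recalls the geometry of the TT format, and Section \ref{sec:method} describes the algorithms. Section \ref{sec:rec} states and proves the recovery guarantees, and Section \ref{sec:con} concludes. The longer estimates are in the appendices.

\medskip
\noindent\textbf{Notations.} Tensors are calligraphic and operators are in script. We assume $m\ge2$ and $d_k\ge2$, and put $[d]=\{1,\dots,d\}$, $\bar d=\max_kd_k$, $\bar r=\max_kr_k$, $r_0=r_m=1$ and $d^*=d_1\cdots d_m$. A tensor is viewed as a function of a uniformly distributed index $x=(x_1,\dots,x_m)$. The mean over $x$ is $\E$, and the mean over the sample is $\E_\Omega$. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$. For a scalar, vector or matrix valued function $f$ of $x$, let
\[
\|f\|=(\E|f|^2)^{1/2},\qquad \|f\|_\Omega=(\E_\Omega|f|^2)^{1/2},\qquad \|f\|_\infty=\max_x|f(x)| .
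\]
Thus $\|\T\|=\|\T\|_F/\sqrt{d^*}$. Inner products and adjoints refer to $\|\cdot\|$. The letters $C,C'$ denote absolute constants.

\section{Problem and Preliminaries of TT-format Tensors}\label{sec:pre}

\noindent\textbf{Sampling.} As in \cite{CLX,BZ}, the sample $\Omega$ consists of $n$ independent uniform indices. The operator $\sP_\Omega$ multiplies each entry by the number of times its index was drawn. With $p=n/d^*$, we have $\langle p^{-1}\sP_\Omega\cX,\cY\rangle=\E_\Omega[\cX\cY]$.

\medskip
\noindent\textbf{TT-rank and interfaces.} The $k$-th separation of $\T$ is the matrix with rows indexed by $x_{\le k}$ and columns by $x_{>k}$. Let $\M$ be the manifold of tensors whose separations have ranks $\mathbf r=(r_1,\dots,r_{m-1})$. For $\T\in\M$ and $k\in[m-1]$, the singular value decomposition gives
\[
\T(x)=u_k(x_{\le k})\,S_k\,v_k(x_{>k}),\qquad \E[u_k^\top u_k]=\E[v_kv_k^\top]=I_{r_k}.
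\]
The \emph{interfaces} $u_k$ and $v_k$ are a row and a column vector, and $S_k$ is diagonal and positive. We set $u_0=v_m=1$. The interfaces are nested: $u_k=u_{k-1}U_k(x_k)$ for a matrix valued function $U_k$, and similarly for $v_k$ \cite{Ose}. A star marks the objects that belong to $\T^*$.

\medskip
\noindent\textbf{Condition number and incoherence.} Let $\underline\sigma$ and $\kappa\underline\sigma$ be the smallest and largest nonzero singular values among all separations of $\T^*$, and put $\sigma=\underline\sigma/\sqrt{d^*}$. The diagonal entries of every $S_k^*$ lie in $[\sigma,\kappa\sigma]$. Following \cite{CLX}, $\Incoh(\T)\le\sqrt\mu$ means that
\[
\|u_k\|_\infty,\ \|v_k\|_\infty\le b_k:=\sqrt{\mu r_k},\qquad k\in[m-1].
\]
This forces $\mu\ge1$. With $b_0=b_m=1$, our sample size is governed by
\begin{equation}\label{eq:L}
L:=\sum_{k=1}^m b_{k-1}^2d_kb_k^2\ \le\ \mu^2\bar r^2m\bar d .
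\end{equation}
We call $\T$ \emph{$\beta$-bounded} if $\|u_k\|_\infty,\|v_k\|_\infty\le\beta$ for all $k$. This forces $\beta^2\ge\bar r$. The spikiness is $\Spiki(\T)=\|\T\|_\infty/\|\T\|\ge1$. Since $u_k^*S_k^*=\E[\T^*v_k^{*\top}\mid x_{\le k}]$, Bessel's inequality gives $|u_k^*|\le\|\T^*\|_\infty/\sigma$, and likewise for $v_k^*$. Hence
\begin{equation}\label{eq:spiki}
\Spiki(\T^*)\le\nu\quad\Longrightarrow\quad\Incoh(\T^*)\le\nu\kappa .
\end{equation}

\noindent\textbf{Tangent space.} Define orthogonal projections by
\[
\sU_k\cX=u_k\,\E[u_k^\top\cX\mid x_{>k}],\qquad \sV_k\cX=\E[\cX v_k^\top\mid x_{\le k}]\,v_k ,
\]
so that $\sU_0=\sV_m=\sI$, and put $\sU_m=0$. They act entrywise on vector valued functions. By nestedness, the operators $\sQ_k=\sU_{k-1}-\sU_k$, $k\in[m]$, are mutually orthogonal projections with sum $\sI$. Since $\sQ_k$ acts only on the variables $x_{\le k}$, it commutes with $\sV_k$.

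For an $r_{k-1}\times r_k$ matrix valued function $A$ of $x_k$, let $\sJ_kA=u_{k-1}Av_k$. Then $\sJ_k$ is an isometry and $\sJ_k\sJ_k^\top=\sU_{k-1}\sV_k$. The tangent space $\TT$ of $\M$ at $\T$ is the sum of the ranges of the $\sJ_k$, and its orthogonal projection is \cite{HRS,LOV}
\begin{equation}\label{eq:proj}
\sP_\TT=\sum_{k=1}^m\sQ_k\sV_k=\sum_{k=1}^m\sQ_k\sJ_k\sJ_k^\top .
\end{equation}
In particular, every $\cZ\in\TT$ can be written as
\begin{equation}\label{eq:Z}
\cZ=\sum_{k=1}^mu_{k-1}Z_k(x_k)v_k,\qquad \sum_{k=1}^m\|Z_k\|^2=\|\cZ\|^2 .
\end{equation}

\noindent\textbf{TT-SVD.} Given a tensor $\cY$, let $\wh\sU_0=\sI$. For $k\in[m-1]$, let $\wh\sU_k$ project the variables $x_{\le k}$ onto the top $r_k$ left singular vectors of the $k$-th separation of $\wh\sU_{k-1}\cY$. These vectors are taken in the range of $\wh\sU_{k-1}$, and ties are broken by a fixed rule. The TT-SVD of $\cY$ is $\SVD(\cY)=\wh\sU_{m-1}\cY$ \cite{Ose}.

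\section{Methodology}\label{sec:method}

From now on $\delta=10^{-3}$, and for $\T\in\M$ we write
\[
\Er=\T-\T^*,\qquad \theta=\|\Er\|/\sigma=\|\T-\T^*\|_F/\underline\sigma .
\]

\subsection{Preconditioned Riemannian Gradient Descent}

The metric of \cite{BCZZ} is built from a residual tensor $\cG$. Let $g_k(i)=\sum_{x:\,x_k=i}\cG(x)^2$, and take the regularization parameter $\epsilon=\max_{k,i}g_k(i)$, as in the proof of \cite[Theorem 4.1]{BCZZ}. After division by $\epsilon^{1/2}$, their weight operator is
\[
(\sW_\cG\cX)(x)=\cX(x)\prod_{k=1}^m\big(1+g_k(x_k)/\epsilon\big)^{\frac1{2m}} .
\]
We put $\sW_\cG=\sI$ if $\cG=0$. The spectrum of $\sW_\cG$ lies in $[1,\sqrt2]$. Let $\wt\sP_\TT$ be the orthogonal projection onto $\TT$ for the inner product $\langle\sW_\cG\,\cdot,\cdot\rangle$, and define
\[
\Step(\T,\cG,\cH)=\T-1.001\,\wt\sP_\TT\sW_\cG^{-1}\cH .
\]
With the step size $1.001\epsilon^{1/2}p^{-1}$ of \cite[Theorem 4.1]{BCZZ}, an iteration of PRGD computes
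\[
\cG_l=\sP_\Omega(\T_l-\T^*),\qquad \cX_l=\Step(\T_l,\cG_l,p^{-1}\cG_l).
\]
\emph{Untrimmed PRGD} then sets $\T_{l+1}=\SVD(\cX_l)$. \emph{Trimmed PRGD}, the version analyzed in \cite{BCZZ}, first truncates every entry of $\cX_l$ to $[-\xi_l,\xi_l]$, where $\xi_l=\frac{10}9\nu\|\cX_l\|$ and $\nu\ge\Spiki(\T^*)$.

\subsection{Clipped Gradient}

By \eqref{eq:proj}, the sampled Riemannian gradient is assembled from the products $\Er(\omega)u_{k-1}(\omega)^\top v_k(\omega)^\top$. Its variance is large when the error and the interfaces are large at the same indices. For example, let $d_k=d$, $\T^*\equiv1$ and $\T(x)=1+\theta\sqrt d\,\mathbf 1\{x_1=1\}$ with a fixed $\theta<1$. Then $\E[\Er^2u_1^2]$ is of order $\theta^2d\|\Er\|^2$, whereas $\E[\Er^2(u_1^*)^2]=\|\Er\|^2$.

To remove this effect, let $\bar u_k(x)$ and $\bar v_k(x)$ be the points nearest to $u_k(x)$ and $v_k(x)$ in the Euclidean ball of radius $b_k$ about the origin. For a block $B$ of $s$ sampled indices, the \emph{clipped gradient} is
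\begin{equation}\label{eq:clip}
\cH_B(\T)=\sum_{k=1}^m\sQ_k\sJ_kG_k,\qquad 
G_k(i)=\frac{d_k}{s}\sum_{\omega\in B:\ \omega_k=i}\Er(\omega)\,\bar u_{k-1}(\omega)^\top\bar v_k(\omega)^\top .
\end{equation}
Without clipping, this is the usual direction $(d^*/s)\sP_\TT\sP_B\Er$. The residuals may still be heavy tailed, so a block of size $O(L)$ is reliable only with constant probability. Algorithm \ref{alg} therefore uses a block only if it agrees with most of the blocks.

\begin{algorithm}[ht]
\caption{Clipped PRGD}\label{alg}
\begin{algorithmic}
\REQUIRE $\T_0\in\M$, incoherence bound $\mu$, failure probability $\eta\in(0,1)$.
\STATE Set $N=\lceil3\log(L/\eta)\rceil$, $K=4N$ and $j_0=0$.
\STATE Let $B_1,\dots,B_K$ be consecutive disjoint blocks of $\lfloor n/K\rfloor$ samples of $\Omega$.
\FOR{$l=0,\dots,N-1$}
\STATE Compute $\cH_i=\cH_{B_i}(\T_l)$ for $i\in[K]$.
\STATE Say that $j$ \emph{passes} if $\|\cH_j-\cH_i\|\le3\delta\|\cH_i\|$ for more than $K/2$ indices $i$.
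\STATE Let $j=j_{l+1}$ be the smallest passing index larger than $j_l$. Stop if there is none.
\STATE $\T_{l+1}=\SVD\big(\Step(\T_l,\sP_{B_j}(\T_l-\T^*),\cH_j)\big)$.
\ENDFOR
\STATE Continue from $\T_N$ with untrimmed PRGD on the whole sample $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational complexity]
The interfaces are evaluated and clipped only at sampled indices, at a cost of $O(m\bar r^2)$ per index. Tangent vectors have TT-rank at most $2\mathbf r$, and $\sW_\cG$ acts core by core. So the weighted projection of a tangent vector and the retraction cost $O(m\bar d\bar r^3)$ \cite{BCZZ,Ste}. An iteration of Algorithm \ref{alg} therefore costs $O(nm\bar r^2+K^2m\bar d\bar r^3)$. Trimming, in contrast, acts on all $d^*$ entries.
\end{remark}

\section{Recovery Guarantee}\label{sec:rec}

We first state the results, then the lemmas behind them. Throughout, $\T^*\in\M$ and $\eta\in(0,1)$.

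\begin{theorem}\label{thm:main}
Suppose that $\Incoh(\T^*)\le\sqrt\mu$, and let $L$ be as in \eqref{eq:L}. Let $\T_0\in\M$ be independent of $\Omega$, and assume that
\[
\|\T_0-\T^*\|_F\le\frac{10^{-5}\,\underline\sigma}{\sqrt m}\qquad\text{and}\qquad n\ge CL\log(L/\eta),
\]
where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\eta$, Algorithm \ref{alg} does not stop, its iterates lie in $\M$, and
\begin{equation}\label{eq:rate}
\|\T_{l+1}-\T^*\|_F^2\le0.1\,\|\T_l-\T^*\|_F^2\qquad\text{for all }l\ge0 .
\end{equation}
\end{theorem}

The second theorem involves neither clipping nor blocks, and its initial point may depend on $\Omega$.

\begin{theorem}\label{thm:plain}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\Incoh(\T^*)\le\sqrt\mu$ and $n\ge CL\log(L/\eta)$. With probability at least $1-\eta$, untrimmed PRGD stays in $\M$ and satisfies \eqref{eq:rate} for every $\T_0\in\M$ with
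\[
\|\T_0-\T^*\|_F\le\theta_{\rm loc}\,\underline\sigma,\qquad \theta_{\rm loc}:=\frac{10^{-5}}{m(\mu\bar r)^{3/2}\sqrt{\bar d}} .
\]
\item[(b)] Suppose that $\Spiki(\T^*)\le\nu$ and $n\ge(2\nu\kappa\bar r)^{Cm}\,\bar d\log(\bar d/\eta)$. With probability at least $1-\eta$, trimmed PRGD stays in $\M$ and satisfies \eqref{eq:rate} for every $\T_0\in\M$ with
\[
\|\T_0-\T^*\|_F\le10^{-3}\underline\sigma\qquad\text{and}\qquad\Incoh(\T_0)\le2\kappa^2\nu .
\]
\end{enumerate}
\end{theorem}

Part (b) has the algorithm, the step size and the incoherence hypothesis of \cite[Theorem 4.1]{BCZZ}, with a larger radius and a smaller contraction factor. For fixed $m,\bar r,\nu,\kappa$ and $\eta=\bar d^{-m}$, it replaces the sample size $\sqrt{d^*}\log^{m+2}\bar d+\bar d\log^{2m+4}\bar d$ by $\bar d\log\bar d$. We do not claim that part (b) improves the dependence on $\bar r,\nu,\kappa$. That is the role of Theorem \ref{thm:main}.

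The following lower bound is proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $m\ge3$, $d_1=\dots=d_m=d$, $r_1=\dots=r_{m-1}=r$ and $\rho>0$. Let $\mu\ge1$ be such that $d/(\mu r)$ is an integer, and suppose that
\[
n\le\tfrac1{12}\,\mu^2r^2d\,\max\{m,\log(r^2d)\}.
\]
Then there are a fixed $\T_0\in\M$ and a random $\T^*\in\M$, independent of $\Omega$, with the following properties. Every realization satisfies $\Incoh(\T^*)\le\sqrt{2\mu}$ and $\|\T_0-\T^*\|_F\le\rho\,\underline\sigma$. Every estimator based on $\T_0$, $\Omega$ and the observed entries returns $\T^*$ with probability at most $1/2$.
\end{proposition}

For constant $\eta$, the sample size in Theorem \ref{thm:main} exceeds this bound by a factor $O(\min\{m,\log(md)\})$.

\subsection{Key Lemmas}

The first two lemmas are deterministic and are proved in Appendix \ref{app:geo}. Versions of Lemma \ref{lem:geo}(c) and of the error bound in Lemma \ref{lem:svd}, with additional factors of $m$, appear in \cite[Lemmas 26 and 27]{CLX} and \cite[Lemma 3.1]{BZ}. Lemma \ref{lem:geo}(d) bounds the error of an interface, which depends on many variables, in terms of functions of one variable. It is the reason why $\sqrt{d^*}$ does not appear in our estimates.

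\begin{lemma}\label{lem:geo}
Let $\T\in\M$, and put $R_k=\E[u_k^\top u_k^*]$ and $R_k'=\E[v_k^*v_k^\top]$.
\begin{enumerate}
\item[(a)] We have $\|u_k^*-u_kR_k\|=\|u_k-u_k^*R_k^\top\|\le\theta$ and $\|v_k^*-R_k'v_k\|=\|v_k-R_k'^\top v_k^*\|\le\theta$. The squared singular values of $R_k$ and $R_k'$ lie in $[1-\theta^2,1]$.
\item[(b)] There are matrix valued functions $\Delta_k$ of $x_k$ such that $\sQ_k\Er=u_{k-1}\Delta_kv_k^*$ and $\sum_{k=1}^m\|\Delta_k\|^2=\|\Er\|^2$.
\item[(c)] $\|\Er-\sP_\TT\Er\|\le\theta\|\Er\|$.
\item[(d)] If $\T^*$ is $\beta$-bounded, then at every index
\[
|u_k^*-u_kR_k|\le\frac\beta\sigma\sum_{j\le k}|u_{j-1}|\,|\Delta_j(x_j)| .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:svd}
Let $\cY=\T^*+\cD$ with $\|\cD\|\le\sigma/6$, and let $\wh\T=\SVD(\cY)$. Then $\wh\T\in\M$,
\[
\|\wh\T-\T^*\|\le(1+6\|\cD\|/\sigma)\|\cD\|,
\]
and $\wh\T$ is $(2\|\cY\|_\infty/\sigma)^m$-bounded.
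\end{lemma}

We call a tensor $\cH$ \emph{accurate at $\T$} if $\|\sP_\TT(\cH-\Er)\|\le10\delta\|\Er\|$. An accurate direction gives a contraction, whatever residual is used for the metric.

\begin{lemma}\label{lem:step}
Let $\T\in\M$ with $\theta\le\delta$, let $\cH$ be accurate at $\T$, and let $\cG$ be any tensor. Then $\cX=\Step(\T,\cG,\cH)$ satisfies $\|\cX-\T^*\|\le0.305\|\Er\|$. If $\|\cY-\T^*\|\le\|\cX-\T^*\|$, then $\SVD(\cY)\in\M$ and $\|\SVD(\cY)-\T^*\|^2\le0.1\|\Er\|^2$.
\end{lemma}

\begin{proof}
The tangent vector $\cZ=\wt\sP_\TT\sW_\cG^{-1}\cH$ is characterized by $\sP_\TT\sW_\cG\cZ=\sP_\TT\cH$. Hence $\cZ=\mathscr B\sP_\TT\cH$, where $\mathscr B$ is the inverse of $\sP_\TT\sW_\cG\sP_\TT$ on $\TT$. The operator $\mathscr B$ is self-adjoint with spectrum in $[2^{-1/2},1]$, and
\[
\cX-\T^*=(\Er-\sP_\TT\Er)+(\sI-1.001\mathscr B)\sP_\TT\Er-1.001\mathscr B\sP_\TT(\cH-\Er).
\]
The first term has norm at most $0.001\|\Er\|$ by Lemma \ref{lem:geo}(c). The other two have norms at most $0.293\|\Er\|$ and $0.011\|\Er\|$. The last claim follows from Lemma \ref{lem:svd}, because $(1.006\cdot0.305)^2<0.1$.
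\end{proof}

The next lemma shows that clipping bounds the variance and costs only a bias of second order. It makes no incoherence assumption on $\T$.

\begin{lemma}\label{lem:clip}
Suppose that $\Incoh(\T^*)\le\sqrt\mu$, and fix $\T\in\M$. Let $B$ consist of $s$ independent uniform indices, and let $\overline\cH$ be the expectation of $\cH_B(\T)$ over $B$. Then
\[
\|\overline\cH-\sP_\TT\Er\|\le2\sqrt m\,\theta\|\Er\|,
\]
and the expectation of $\|\cH_B(\T)-\overline\cH\|^2$ is at most $L\|\Er\|^2/s$.
\end{lemma}

\begin{proof}
The $\sQ_k$ are mutually orthogonal and the $\sJ_k$ are isometries, so
\begin{equation}\label{eq:orth}
\Big\|\sum_k\sQ_k\sJ_kA_k\Big\|^2\le\sum_k\|A_k\|^2\qquad\text{for all }A_1,\dots,A_m .
\end{equation}
The function $G_k$ in \eqref{eq:clip} is the average of $s$ independent copies of
\[
i\mapsto d_k\mathbf 1\{\omega_k=i\}\,\Er(\omega)\,\bar u_{k-1}(\omega)^\top\bar v_k(\omega)^\top .
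\]
The squared norm of this function is at most $d_kb_{k-1}^2b_k^2\,\Er(\omega)^2$. Together with \eqref{eq:orth}, this gives the variance bound.

The expectation of $G_k$ is $\bar\sJ_k^\top\Er$, where $\bar\sJ_kA=\bar u_{k-1}A\bar v_k$. At every index, $u_k^*R_k^\top$ lies in the ball of radius $b_k$. Therefore $|u_k-\bar u_k|\le|u_k-u_k^*R_k^\top|$, and Lemma \ref{lem:geo}(a) gives $\|u_k-\bar u_k\|\le\theta$. In the same way, $\|v_k-\bar v_k\|\le\theta$. Since $\bar u_{k-1}$ is $u_{k-1}$ times a scalar in $[0,1]$,
\[
|(\sJ_k-\bar\sJ_k)A|\le|(u_{k-1}-\bar u_{k-1})Av_k|+|u_{k-1}A(v_k-\bar v_k)| .
\]
The variables $x_{<k}$, $x_k$ and $x_{>k}$ are independent, and the entries of each of $u_{k-1}$ and $v_k$ are orthonormal. So each term on the right has norm at most $\theta\|A\|$, and $\|\sJ_k-\bar\sJ_k\|_\op\le2\theta$. By \eqref{eq:proj},
\[
\overline\cH-\sP_\TT\Er=\sum_k\sQ_k\sJ_k(\bar\sJ_k-\sJ_k)^\top\Er ,
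\]
and \eqref{eq:orth} gives the bias bound.
\end{proof}

The last lemma controls the unclipped gradient uniformly in $\T$. It is proved in Appendix \ref{app:unif}.

\begin{lemma}\label{lem:unif}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\Incoh(\T^*)\le\sqrt\mu$ and $n\ge CL\log(L/\eta)$. With probability at least $1-\eta$, the tensor $p^{-1}\sP_\Omega\Er$ is accurate at every $\T\in\M$ with $\theta\le\theta_{\rm loc}$.
\item[(b)] Suppose that $\T^*$ is $\beta$-bounded and $n\ge(2m\beta\kappa)^C\bar d\log(\bar d/\eta)$. With probability at least $1-\eta$, the tensor $p^{-1}\sP_\Omega\Er$ is accurate at every $\beta$-bounded $\T\in\M$ with $\theta\le\delta$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Part (a) follows by induction from Lemmas \ref{lem:unif}(a) and \ref{lem:step}.

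For part (b), let $\beta=(3\nu\kappa\sqrt{\bar r})^m$. Then $\T^*$ is $\beta$-bounded by \eqref{eq:spiki}, and $\T_0$ is $\beta$-bounded because $m\ge2$. For large $C$, the sample size is sufficient for Lemma \ref{lem:unif}(b), and we work on its event. Suppose that $\T_l\in\M$ is $\beta$-bounded and $\|\T_l-\T^*\|\le\delta\sigma$. Lemma \ref{lem:step} gives $\|\cX_l-\T^*\|\le\delta\sigma\le\delta\|\T^*\|$. Hence
\[
\|\T^*\|_\infty\le\nu\|\T^*\|\le\xi_l\le1.2\,\nu\|\T^*\|\le1.2\,\nu\kappa\sqrt{\bar r}\,\sigma .
\]
By the lower bound on $\xi_l$, trimming does not increase the distance to $\T^*$. So Lemma \ref{lem:step} gives $\T_{l+1}\in\M$ and \eqref{eq:rate} at step $l$. By the upper bound on $\xi_l$ and Lemma \ref{lem:svd}, $\T_{l+1}$ is $\beta$-bounded. This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We condition on $\T_0$. Let $\mathbb B$ be the set of $\T\in\M$ with $\theta\le10^{-5}/\sqrt m$. Call block $i$ \emph{good at $\T$} if $\|\cH_{B_i}(\T)-\sP_\TT\Er\|\le\delta\|\Er\|$, and \emph{bad} otherwise. For large $C$, the block size is at least $2^{18}L/\delta^2$. On $\mathbb B$, the bias in Lemma \ref{lem:clip} is at most $\delta\|\Er\|/2$. By Chebyshev's inequality, a block is bad at a fixed $\T\in\mathbb B$ with probability at most $q=2^{-16}$.

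\emph{Step 1: the test.} Suppose that more than half of the blocks are good at $\T\in\mathbb B$. By Lemma \ref{lem:geo}(c), a good block $i$ satisfies
\[
(1-2\delta)\|\Er\|\le\|\cH_i\|\le(1+\delta)\|\Er\| .
\]
If $i$ and $j$ are both good, then $\|\cH_j-\cH_i\|\le2\delta\|\Er\|\le3\delta\|\cH_i\|$. So every good block passes. Conversely, if $j$ passes, then $\|\cH_j-\cH_i\|\le3\delta(1+\delta)\|\Er\|$ for some good $i$. So $\|\cH_j-\sP_\TT\Er\|\le5\delta\|\Er\|$, and $\cH_j$ is accurate.

\emph{Step 2: a union bound over the selected blocks.} For each $J\subseteq[K]$ with $|J|\le N$, define $\T_J\in\mathbb B$ as follows. Start at $\T_0$ and apply the update in the loop of Algorithm \ref{alg} with the blocks of $J$ in increasing order, without any test. Skip an update if its result is not in $\mathbb B$. Then $\T_J$, and also $\T_{J\cap[i]}$ for every $i$, depend only on the blocks in $J$. Consider the events
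\begin{align*}
F_J&=\{\text{at least $N$ blocks outside $J$ are bad at }\T_J\},\\
F_J'&=\{\text{every block $i\notin J$ is bad at }\T_{J\cap[i]}\}.
\end{align*}
Given the blocks in $J$, the other blocks are still independent uniform samples. Hence $\mathbb P(F_J)\le2^Kq^N$ and $\mathbb P(F_J')\le q^{3N}$. There are at most $2^K$ sets $J$. So the probability that any of these events occurs is at most
\[
2^{4N}\big(2^{4N}q^N+q^{3N}\big)\le2\cdot2^{-8N}\le\eta/2 .
\]
Assume from now on that none occurs.

\emph{Step 3: the first $N$ iterations.} Suppose that the algorithm has selected $J=\{j_1<\dots<j_l\}$ with $l<N$, and that $\T_t=\T_{\{j_1,\dots,j_t\}}$ for all $t\le l$. By Step 2, fewer than $t+N\le K/2$ blocks are bad at $\T_t$. So Step 1 applies at each of these iterates.

Suppose that no index larger than $j_l$ passes at $\T_l$. Then every $i\notin J$ has failed the test at $\T_{J\cap[i]}$, and is therefore bad there. This is the excluded event $F_J'$. So $j_{l+1}$ exists, and its clipped gradient is accurate at $\T_l$. Lemma \ref{lem:step} gives $\T_{l+1}\in\M$ and \eqref{eq:rate} at step $l$. In particular $\T_{l+1}\in\mathbb B$, so $\T_{l+1}=\T_{J\cup\{j_{l+1}\}}$. By induction, \eqref{eq:rate} holds for all $l<N$.

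\emph{Step 4: the remaining iterations.} Each of $m$, $\mu\bar r$ and $\bar d$ is at most $L$, and $10^{N/2}\ge e^N\ge L^3$. Therefore
\[
\|\T_N-\T^*\|\le10^{-5}L^{-3}\sigma\le\theta_{\rm loc}\,\sigma .
\]
Theorem \ref{thm:plain}(a) holds simultaneously for all initial points in this ball, so it applies to $\T_N$ although $\T_N$ depends on $\Omega$. Using it with failure probability $\eta/2$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

Given a warm start, PRGD with clipped initial iterations recovers an incoherent tensor train exactly from $O(\mu^2r^2md\log(\mu rmd))$ entries. No method can improve this by more than a logarithmic factor. The original PRGD also needs only $O(d\log d)$ entries when the other parameters are fixed. The factor $d^{m/2}$ in the guarantees of \cite{CLX,BCZZ} is thus needed, if at all, only to find the warm start, for instance by running the spectral method of \cite{CLX} on a separate sample. Our results concern exact observations and do not reduce the cost of initialization. The constants are not optimized, and we have not tested Algorithm \ref{alg} numerically. We do not know whether the radius and sample size of Theorem \ref{thm:main} can be attained for initial points that depend on $\Omega$.

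\appendix
\section{Proofs of Lemma \ref{lem:geo} and Lemma \ref{lem:svd}}\label{app:geo}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
(a) For $k\in[m-1]$ we have $\sU_k\T=\T$ and $\sU_ku_k^*=u_kR_k$. Hence
\[
(u_k^*-u_kR_k)S_k^*v_k^*=(\sI-\sU_k)\T^*=-(\sI-\sU_k)\Er ,
\]
which gives $\sigma\|u_k^*-u_kR_k\|\le\|\Er\|$. Both $\|u_k^*-u_kR_k\|^2$ and $\|u_k-u_k^*R_k^\top\|^2$ equal $r_k-|R_k|^2$. The Gram matrix of the entries of $u_k^*-u_kR_k$ is $I-R_k^\top R_k$. It is positive semidefinite with trace at most $\theta^2$, which gives the claim on the singular values. The statements for $v_k$ are symmetric.

(b) For $k=m$, the tensor $\sQ_m\Er=\sU_{m-1}\Er$ has the stated form. For $k<m$, the entries of $\sQ_ku_k^*$ are functions of $x_{\le k}$ in the range of $\sU_{k-1}$. So we can define $\Delta_k$ by
\begin{equation}\label{eq:Delta}
\sQ_ku_k^*=-u_{k-1}\Delta_k(x_k)(S_k^*)^{-1}.
\end{equation}
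Since $\sQ_k\T=0$, we obtain $\sQ_k\Er=-(\sQ_ku_k^*)S_k^*v_k^*=u_{k-1}\Delta_kv_k^*$. Finally, $\|\Delta_k\|=\|\sQ_k\Er\|$ and $\sum_k\|\sQ_k\Er\|^2=\|\Er\|^2$.

(c) By \eqref{eq:proj}, $\Er-\sP_\TT\Er$ is the orthogonal sum of the tensors
\[
\sQ_k(\sI-\sV_k)\Er=u_{k-1}\Delta_k(v_k^*-R_k'v_k).
\]
By (a) and independence, the $k$-th of them has norm at most $\theta\|\Delta_k\|$.

(d) For $j\le k$, nestedness gives $u_k^*=u_j^*M_{jk}$, where the matrix $M_{jk}$ depends only on $x_{j+1},\dots,x_k$. Although $M_{jk}$ is a product of $k-j$ cores, it satisfies
\[
|M_{jk}|^2=\E\big[|u_k^*|^2\mid x_{>j}\big]\le\beta^2 .
\]
Since $\sQ_j$ acts only on $x_{\le j}$,
\[
u_k^*-u_kR_k=\sum_{j\le k}\sQ_ju_k^*=\sum_{j\le k}(\sQ_ju_j^*)M_{jk},
\]
and the claim follows from \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:svd}]
Let $\vartheta=\|\cD\|/\sigma\le1/6$ and $\wh\sQ_k=\wh\sU_{k-1}-\wh\sU_k$. Write the truncated singular value decomposition of $\wh\sU_{k-1}\cY$ as $\wh\sU_k\cY=\wh u_k\wh S_k\wh v_k$, and let $\wh\sV_k$ be the projection defined by $\wh v_k$. We show by induction on $k\in[m-1]$ that
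\begin{equation}\label{eq:ind}
\sigma_{\min}(\wh S_k)\ge\sigma/2,\qquad \|\wh\sQ_k\T^*\|\le(1+6\vartheta)\|\wh\sQ_k\cD\| .
\end{equation}
If \eqref{eq:ind} holds below $k$, then $\|(\sI-\wh\sU_{k-1})\T^*\|\le2\|\cD\|$ by orthogonality. So $\|\wh\sU_{k-1}\cY-\T^*\|\le3\|\cD\|\le\sigma/2$, and Weyl's inequality gives the first claim. Next,
\[
\wh u_k\wh S_k\,(\sI-\sV_k^*)\wh v_k=(\sI-\sV_k^*)\wh\sU_k\cY=(\sI-\sV_k^*)\wh\sU_k\cD ,
\]
so $\|(\sI-\sV_k^*)\wh v_k\|\le2\vartheta$. The entries of $\wh v_k$ and of $v_k^*$ span spaces of the same dimension, and therefore $\|\sV_k^*(\sI-\wh\sV_k)\|_\op\le2\vartheta$. We also have $\wh\sV_k\wh\sQ_k\cY=0$ and $\sV_k^*\wh\sQ_k\T^*=\wh\sQ_k\T^*$. It follows that
\[
\|\wh\sQ_k\T^*\|\le\|\sV_k^*\wh\sQ_k\cY\|+\|\wh\sQ_k\cD\|\le2\vartheta\big(\|\wh\sQ_k\T^*\|+\|\wh\sQ_k\cD\|\big)+\|\wh\sQ_k\cD\| .
\]
Since $(1+2\vartheta)/(1-2\vartheta)\le1+6\vartheta$, this proves \eqref{eq:ind}.

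The sum $\wh\T-\T^*=\wh\sU_{m-1}\cD-\sum_{k<m}\wh\sQ_k\T^*$ is orthogonal, so \eqref{eq:ind} gives the error bound. The error is at most $\sigma/3$. By Weyl's inequality, the $k$-th separation of $\wh\T$ has rank exactly $r_k$, and the matrix $S_k$ of $\wh\T$ satisfies $\sigma_{\min}(S_k)\ge\sigma/2$.

For the last claim, let $h=2\|\cY\|_\infty/\sigma\ge1$. Write $\wh u_k=\wh u_{k-1}\wh U_k(x_k)$ and $\wh\T=\wh u_{m-1}\wh U_m(x_m)$. Then
\[
\wh U_k\wh S_k=\E[\wh u_{k-1}^\top\cY\,\wh v_k^\top\mid x_k]\quad(k<m),\qquad \wh U_m=\E[\wh u_{m-1}^\top\cY\mid x_m].
\]
By Bessel's inequality, $|\wh U_k|\le h$ for $k<m$ and $|\wh U_m|\le\|\cY\|_\infty$. The interfaces of $\wh\T$ are $u_k=\wh U_1\cdots\wh U_kO_k$ and $v_k=S_k^{-1}O_k^\top\wh U_{k+1}\cdots\wh U_m$ for orthogonal matrices $O_k$. Hence $|u_k|\le h^k$ and $|v_k|\le h^{m-k}$.
\end{proof}

\section{Estimations of the Sampled Gradient in Lemma \ref{lem:unif}}\label{app:unif}

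By duality, $p^{-1}\sP_\Omega\Er$ is accurate at $\T$ if and only if
\begin{equation}\label{eq:goal}
\big|(\E_\Omega-\E)[\cZ\Er]\big|\le10\delta\|\Er\|\qquad\text{for all }\cZ\in\TT\text{ with }\|\cZ\|=1 .
\end{equation}

\subsection{Two fixed subspaces}

We say that $\Omega$ is \emph{$\lambda$-isometric} on a linear space $\mathbb S$ of functions if $|(\E_\Omega-\E)[fg]|\le\lambda\|f\|\|g\|$ for all $f,g\in\mathbb S$. Suppose that $\|f\|_\infty^2\le\Lambda\|f\|^2$ on $\mathbb S$. An orthonormal basis, written as a column $\psi$, then satisfies $|\psi|^2\le\Lambda$, and so $\dim\mathbb S\le\Lambda$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro}, applied to $\E_\Omega[\psi\psi^\top]$, gives
\begin{equation}\label{eq:chernoff}
\mathbb P(\Omega\text{ is not $\lambda$-isometric on }\mathbb S)\le2\Lambda\exp\big(-\lambda^2n/(3\Lambda)\big),\qquad0<\lambda\le1 .
\end{equation}
We use two spaces. The first is the tangent space $\TT^*$ at $\T^*$, as in \cite{BZ,CLX}. By \eqref{eq:Z}, the bound $\|Z_k\|_\infty\le\sqrt{d_k}\|Z_k\|$ and the Cauchy--Schwarz inequality, we may take $\Lambda=L$ in case (a) and $\Lambda=m\beta^4\bar d$ in case (b).

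The second is the space $\mathbb A$ of additive functions $\sum_kf_k(x_k)$. We may center all summands but one, which makes them orthogonal. So we may take $\Lambda=\sum_kd_k$, which is at most $L$ and at most $m\bar d$.

\subsection{Comparison with the tangent space at $\T^*$}

Let $\T\in\M$ with $\theta\le\delta$, and suppose that $\T^*$ is $\beta$-bounded. Let $\Delta_k'$ be the functions given by Lemma \ref{lem:geo}(b) when the order of the modes is reversed. Put $a_k(x_k)=\max\{|\Delta_k|,|\Delta_k'|\}$. By Lemma \ref{lem:geo}(d) and its mirror image,
\begin{equation}\label{eq:point}
|u_k^*-u_kR_k|\le\frac\beta\sigma\sum_{j\le k}|u_{j-1}|a_j,\qquad |v_k^*-R_k'v_k|\le\frac\beta\sigma\sum_{j>k}|v_j|a_j .
\end{equation}
Write a unit vector $\cZ\in\TT$ as in \eqref{eq:Z}, and put $z_k=|Z_k|$, $z=\sum_kz_k$ and $a=\sum_ka_k$. Then $z,a\in\mathbb A$ and $\sum_k\|a_k\|^2\le2\|\Er\|^2$. Hence
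\begin{equation}\label{eq:az}
\sum_k\|z_k\|\le\sqrt m,\qquad\sum_k\|a_k\|\le\sqrt{2m}\,\|\Er\|,\qquad\|a\|_\infty\le\sqrt{2m\bar d}\,\|\Er\| .
\end{equation}
By Lemma \ref{lem:geo}(a), the inverses of $R_k$ and $R_k'$ have operator norm at most $4/3$. Define $\wt u_k=u_k^*R_k^{-1}$, $\wt v_k=(R_k')^{-1}v_k^*$ and
\[
\wt\cZ=\sum_k\wt u_{k-1}Z_k\wt v_k,\qquad\wt\Er=\sum_k\wt u_{k-1}\Delta_kv_k^* .
\]
Both tensors lie in $\TT^*$. Now suppose that $\T$ is also $\beta$-bounded. Then $|\wt u_k|\le2\beta$, and \eqref{eq:point} gives
\[
|u_k-\wt u_k|\le\frac{2\beta^2}\sigma\sum_{j\le k}a_j,\qquad|v_k-\wt v_k|\le\frac{2\beta^2}\sigma\sum_{j>k}a_j .
\]
Since $\Er=\sum_ku_{k-1}\Delta_kv_k^*$, we conclude that at every index
\begin{equation}\label{eq:comp}
|\cZ-\wt\cZ|\le\frac{4\beta^3}\sigma\sum_{j\ne k}z_ka_j,\qquad|\Er-\wt\Er|\le\frac{2\beta^3}\sigma\sum_{j\ne k}a_ka_j,\qquad|\cZ|\le\beta^2z,\qquad|\wt\Er|\le2\beta^2a ,
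\end{equation}
where the sums run over pairs $(j,k)$.

\subsection{Proof of Lemma \ref{lem:unif}(a)}

By \eqref{eq:chernoff}, with probability at least $1-\eta$ the sample is $\delta$-isometric on both $\TT^*$ and $\mathbb A$. The rest of the argument is deterministic.

Let $b=\sqrt{\mu\bar r}$ and $\theta\le\theta_{\rm loc}$. By \eqref{eq:az}, $b\|a\|_\infty/\sigma\le1/4$. We first show that $\T$ is $2b$-bounded. If $|u_j|\le2b$ for all $j<k$, then \eqref{eq:point} with $\beta=b$ gives
\[
|u_k|\le\tfrac43|u_kR_k|\le\tfrac43\big(b+2b^2\|a\|_\infty/\sigma\big)\le2b .
\]
The argument for $v_k$ is symmetric. So \eqref{eq:comp} holds with $\beta=2b$, and
\[
|\cZ-\wt\cZ|\le32b^3\frac{\|a\|_\infty}\sigma\,z,\qquad|\Er-\wt\Er|\le16b^3\frac{\|a\|_\infty}\sigma\,a .
\]
On $\mathbb A$ we have $\|\cdot\|_\Omega\le2\|\cdot\|$. Let $\|\cdot\|_\bullet$ be either $\|\cdot\|$ or $\|\cdot\|_\Omega$. Then \eqref{eq:az} gives
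\[
\|\cZ-\wt\cZ\|_\bullet\le91\,b^3m\sqrt{\bar d}\,\theta\le\delta,\qquad\|\Er-\wt\Er\|_\bullet\le64\,b^3m\sqrt{\bar d}\,\theta\|\Er\|\le\delta\|\Er\| .
\]
With the isometry on $\TT^*$, it follows that $\|\wt\cZ\|_\bullet\le1.01$, $\|\wt\Er\|_\bullet\le1.01\|\Er\|$ and
\begin{equation}\label{eq:tilde}
\big|(\E_\Omega-\E)[\wt\cZ\wt\Er]\big|\le2\delta\|\Er\| .
\end{equation}
By the Cauchy--Schwarz inequality, the mean of $|\cZ\Er-\wt\cZ\wt\Er|$ under either $\E$ or $\E_\Omega$ is at most $(2.02\delta+\delta^2)\|\Er\|\le3\delta\|\Er\|$. This proves \eqref{eq:goal}.\qed

\subsection{Proof of Lemma \ref{lem:unif}(b)}

Put
\[
\theta_1=\frac{\delta}{40m^3\beta^5},\qquad\lambda=\frac{\theta_1}{6m\beta^3\kappa},\qquad t=\frac{\delta\theta_1\sigma}m .
\]
By \eqref{eq:chernoff}, with probability at least $1-\eta/2$ the sample is $\delta$-isometric on $\TT^*$ and $\lambda$-isometric on $\mathbb A$. Let $\T$ be $\beta$-bounded with $\theta\le\delta$. From $\T=u_1S_1v_1$, $\T^*=u_1^*S_1^*v_1^*$ and $\|S_1\|_\op\le2\kappa\sigma$, we obtain
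\begin{equation}\label{eq:sup}
\|\T\|_\infty\le2\beta^2\kappa\sigma,\qquad\|\Er\|_\infty\le3\beta^2\kappa\sigma .
\end{equation}

\noindent\emph{Case 1: $\theta\le\theta_1$.} Bessel's inequality gives $\|\sU_k\Er\|_\infty\le\beta\|\Er\|_\infty$. Also $|\Delta_k|^2=\E[(\sQ_k\Er)^2\mid x_k]$, so $|\Delta_k|\le2\beta\|\Er\|_\infty$. The same bound holds for $\Delta_k'$. Therefore $\lambda\|a_k\|_\infty\le\theta_1\sigma$. By \eqref{eq:comp},
\begin{equation}\label{eq:triple}
|\cZ\Er-\wt\cZ\wt\Er|\le|\cZ|\,|\Er-\wt\Er|+|\cZ-\wt\cZ|\,|\wt\Er|\le\frac{10\beta^5}\sigma\sum z_ka_ia_j ,
\end{equation}
where the sum runs over the triples $(k,i,j)$ that are not all equal.

If $f,g\ge0$ are functions of two different coordinates, then the mean of $fg$ under either $\E$ or $\E_\Omega$ is at most $\E f\,\E g+\lambda\|f\|\|g\|$. If $k=i\ne j$, we apply this to $f=z_ka_k$ and $g=a_j$. The case $k=j\ne i$ is symmetric. If $k\notin\{i,j\}$, we use $2a_ia_j\le a_i^2+a_j^2$ and apply it to $f=z_k$ with $g=a_i^2$ and with $g=a_j^2$. In every case, both means of $z_ka_ia_j$ are at most
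\[
2\|\Er\|^2+\sqrt2\,\theta_1\sigma\|\Er\|\le4\theta_1\sigma\|\Er\| .
\]
So both means of the left side of \eqref{eq:triple} are at most $40m^3\beta^5\theta_1\|\Er\|=\delta\|\Er\|$. By \eqref{eq:az}, \eqref{eq:comp} and independence of the coordinates,
\[
\|\cZ-\wt\cZ\|\le6m\beta^3\theta\le\delta,\qquad\|\Er-\wt\Er\|\le4m\beta^3\theta\|\Er\|\le\delta\|\Er\| .
\]
Thus \eqref{eq:tilde} holds again, and \eqref{eq:goal} follows.

\medskip
\noindent\emph{Case 2: $\theta_1<\theta\le\delta$.} Let $\mathbb F_k$ be the set of all products $f=\Er\cdot\sJ_kA$, where $\T\in\M$ is $\beta$-bounded, $\theta\le\delta$ and $\|A\|\le1$. We show that, outside a further event of probability $\eta/2$,
\begin{equation}\label{eq:class}
|(\E_\Omega-\E)f|\le4t\qquad\text{for all }k\in[m]\text{ and }f\in\mathbb F_k .
\end{equation}
By \eqref{eq:Z}, the left side of \eqref{eq:goal} is then at most $4mt=4\delta\theta_1\sigma\le4\delta\|\Er\|$, as required.

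Let $D_k$ be the event that every $i\in[d_k]$ occurs as the $k$-th coordinate of between $(1-\lambda)n/d_k$ and $(1+\lambda)n/d_k$ samples. It is implied by the isometry on $\mathbb A$. Fix $f\in\mathbb F_k$, and condition on values of the $k$-th coordinates for which $D_k$ holds. The samples remain independent. The conditional expectation of $\E_\Omega f$ differs from $\E f$ by at most $\lambda\E|f|\le\lambda\delta\sigma\le t$. By \eqref{eq:sup}, $|f|\le3\beta^4\kappa\sigma|A(x_k)|$, and $\E_\Omega|A|^2\le2$ on $D_k$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:hoeff}
\mathbb P\big(D_k\text{ and }|(\E_\Omega-\E)f|>2t\big)\le2\exp\Big(-\frac{nt^2}{36\beta^8\kappa^2\sigma^2}\Big).
\end{equation}

It remains to cover $\mathbb F_k$. Let $P=\sum_jr_{j-1}d_jr_j\le m\beta^4\bar d$ and $0<\zeta\le1$. The tensors of TT-rank at most $\mathbf r$ and norm at most $1$ can be covered by $(3m/\zeta)^P$ balls of radius $\zeta$; cf.\ \cite{RSS}. Indeed, up to the scaling by $\sqrt{d^*}$, such a tensor has a TT representation whose first $m-1$ cores have left unfoldings of spectral norm at most $1$ and whose last core has Frobenius norm at most $1$. Take $(\zeta/m)$-nets of these $m$ unit balls, and replace the cores one at a time.

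We apply this covering to both $\T/(2\beta^2\kappa\sigma)$ and $\sJ_kA$, with $\zeta=t/(6d^*\beta^2\kappa\sigma)$. Since $\|\cdot\|_\infty\le\sqrt{d^*}\|\cdot\|$, two elements of $\mathbb F_k$ that come from the same pair of balls differ in the norm $\|\cdot\|_\infty$ by at most
\[
d^*(4\zeta\beta^2\kappa\sigma+2\zeta\delta\sigma)\le t .
\]
So $\mathbb F_k$ contains a $t$-net for this norm whose cardinality has logarithm at most
\[
2P\log(3m/\zeta)\le(2m\beta\kappa)^{C'}\bar d\log\bar d .
\]
Because $\sigma/t=40m^4\beta^5/\delta^2$, for large $C$ the sum of \eqref{eq:hoeff} over the $m$ nets is at most $\eta/2$. Passing from the net to $\mathbb F_k$ adds at most $2t$ to the deviation. This proves \eqref{eq:class}.\qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We adapt the block construction of Cand\`es and Tao \cite{CT}. Choose disjoint sets $X_1,\dots,X_r\subseteq[d]$ of size $d/(\mu r)$. Let $\phi$ be the row vector of the orthonormal functions $\sqrt{\mu r}\,\mathbf 1_{X_\alpha}$, so that $|\phi|^2\le\mu r$. The tensor $\T_0(x)=\phi(x_1)\phi(x_m)^\top$ lies in $\M$, and $\Incoh(\T_0)\le\sqrt\mu$. Define
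\[
\T^*(x)=\phi(x_1)\,Y_2(x_2)\cdots Y_{m-1}(x_{m-1})\,\phi(x_m)^\top .
\]
For $k$ in a set $\Gamma\subseteq\{2,\dots,m-1\}$ and $i\ge2$, we take $Y_k(i)=I_r+\gamma\,\Xi_k(i)$. All other $Y_k(i)$ equal $I_r$. The $M=|\Gamma|(d-1)r^2$ entries of $\Xi$ are independent and uniform on $(-1,1)$. By continuity, for small $\gamma>0$ every realization lies in $\M$ and satisfies the stated bounds. The map $\Xi\mapsto\T^*$ is injective, because $Y_k(i)$ can be read off by setting all other middle indices to $1$.

For fixed $\Omega$, the vector of observations is a polynomial map $\Phi(\Xi)$. Suppose that its Jacobian has rank less than $M$ everywhere. The rank is maximal on an open set of full measure. On this set, the constant rank theorem gives smooth local coordinates in which $\Phi$ does not depend on the last coordinate. By Fubini's theorem, every measurable set on which $\Phi$ is injective is a null set. Once the internal randomness of an estimator is fixed, $\Phi$ is injective on the set of $\Xi$ where the estimator succeeds. So the success probability given such an $\Omega$ is zero. It remains to show that the rank is deficient with probability at least $1/2$.

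\emph{Case 1: $m\ge\log(r^2d)$.} Take $\Gamma=\{2,\dots,m-1\}$, so that $M\ge mdr^2/6$. An observation is identically zero unless both $x_1$ and $x_m$ lie in $\bigcup_\alpha X_\alpha$. The expected number of such samples is $n/\mu^2\le M/2$. By Markov's inequality, there are fewer than $M$ of them with probability at least $1/2$.

\emph{Case 2: $m<\log(r^2d)$.} Take $\Gamma=\{2\}$, so that $M\ge r^2d/2\ge10$. The entry $(\alpha,\alpha')$ of $\Xi_2(i)$ affects only the cell $\{x_1\in X_\alpha,\ x_2=i,\ x_m\in X_{\alpha'}\}$. These $M$ cells are disjoint, and each has probability $\pi=1/(\mu^2r^2d)\le1/2$. Since $\pi n\le\frac14\log M$, the expected number of cells without a sample is
\[
M(1-\pi)^n\ge Me^{-2\pi n}\ge\sqrt M .
\]
The indicators of the empty cells are negatively correlated, so the variance of their sum is at most its mean. By Chebyshev's inequality, some cell is empty with probability at least $1-M^{-1/2}\ge1/2$. The corresponding column of the Jacobian then vanishes.\qed

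\begin{small}
\begin{thebibliography}{99}
\bibitem{BM} B. Barak and A. Moitra, \emph{Noisy tensor completion via the sum-of-squares hierarchy}, Conference on Learning Theory, 2016.
\bibitem{BCZ} F. Bian, J.-F. Cai, and R. Zhang, \emph{A preconditioned Riemannian gradient descent algorithm for low-rank matrix recovery}, SIAM J. Matrix Anal. Appl., 45 (2024).
\bibitem{BCZZ} F. Bian, J.-F. Cai, X. Zhang, and Y. Zhang, \emph{Fast and provable tensor-train format tensor completion via preconditioned Riemannian gradient descent}, arXiv:2501.13385, 2025.
\bibitem{BZ} S. Budzinskiy and N. Zamarashkin, \emph{Tensor train completion: local recovery guarantees via Riemannian optimization}, arXiv:2110.03975, 2021.
\bibitem{CLX} J.-F. Cai, J. Li, and D. Xia, \emph{Provable tensor-train format tensor completion by Riemannian optimization}, J. Mach. Learn. Res., 23 (2022).
\bibitem{CLZZ} J.-F. Cai, J. Li, X. Zhang, and Y. Zhang, \emph{Online Riemannian gradient descent for quantum state tomography with matrix product operators}, arXiv:2605.04533, 2026.
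\bibitem{CLY} J.-F. Cai, X. Lu, and J. You, \emph{Near-optimal nonconvex matrix completion}, arXiv:2609.17048, 2026.
\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{The power of convex relaxation: near-optimal matrix completion}, IEEE Trans. Inform. Theory, 56 (2010).
\bibitem{CW} Y. Chen and M. J. Wainwright, \emph{Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees}, arXiv:1509.03025, 2015.
\bibitem{FW} S. Floyd and M. Warmuth, \emph{Sample compression, learnability, and the Vapnik--Chervonenkis dimension}, Machine Learning, 21 (1995).
\bibitem{HRS} S. Holtz, T. Rohwedder, and R. Schneider, \emph{On manifolds of tensors of fixed TT-rank}, Numer. Math., 120 (2012).
\bibitem{HS} D. Hsu and S. Sabato, \emph{Loss minimization and parameter estimation with heavy tails}, J. Mach. Learn. Res., 17 (2016).
\bibitem{LCCX} J. Li, J.-F. Cai, Y. Chen, and D. Xia, \emph{Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret}, arXiv:2306.03372, 2023.
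\bibitem{LOV} C. Lubich, I. V. Oseledets, and B. Vandereycken, \emph{Time integration of tensor trains}, SIAM J. Numer. Anal., 53 (2015).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Ose} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput., 33 (2011).
\bibitem{RSS} H. Rauhut, R. Schneider, and \v Z. Stojanac, \emph{Low rank tensor recovery via iterative hard thresholding}, Linear Algebra Appl., 523 (2017).
\bibitem{Ste} M. Steinlechner, \emph{Riemannian optimization for high-dimensional tensor completion}, SIAM J. Sci. Comput., 38 (2016).
\bibitem{Tro} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\bibitem{WCCL} K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, \emph{Guarantees of Riemannian optimization for low rank matrix completion}, Inverse Probl. Imaging, 14 (2020).
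\end{thebibliography}
\end{small}

\end{document}
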